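\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}

\title{A short proof of output agreement in incrementally passive networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\"urger and De~Persis showed that internal model controllers on the edges of a
network bring the node outputs into agreement under bounded time-varying
disturbances, provided that nodes and controllers are incrementally passive with
regular storage functions and that the regulator equations have a bounded
solution. This note gives a simpler proof. Adding the cube of the disagreement to
a multiple of the total storage produces a second non-increasing function, and
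agreement follows because both functions have a limit. No integral estimate,
Barbalat lemma or invariance principle is needed. The result covers every solution
that exists for all positive time. All solutions do so if the storage functions
are regular uniformly in time, and an example shows that this proviso cannot be
omitted.
\end{abstract}

\section{Introduction}

Output agreement asks that the outputs of interconnected systems approach one
another although each system is subject to its own disturbance. Pavlov and Marconi
\cite{PM08} combined incremental passivity with internal models to regulate a
single nonlinear plant, and De~Persis \cite{De13} carried the method over to
distribution networks. The general network result is Theorem~1 of B\"urger and
De~Persis \cite{BD13}, which reappears in \cite{BD15}. An adaptive variant is
given in \cite{KD15}.

The proofs of these nonlinear network results follow one pattern. A sum $U\ge0$ of
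storage functions satisfies $\dot U\le-\|z\|^2$, where $z$ is the vector of
relative outputs. Once the solution is known to be bounded, one (a) integrates to
obtain $z\in L^2$, (b) bounds $\dot z$, (c) deduces that $\|z\|^2$ is uniformly
continuous, and (d) appeals to Barbalat's lemma, which needs a proof of its own.
LaSalle's principle does not apply directly, since the storage functions may
depend on time.

The contribution of this note is to replace (a), (c), (d) and the proof of
Barbalat's lemma by one inequality: if $\|\dot z\|\le L$, then
\[
\frac{d}{dt}\bigl(3LU+\|z\|^3\bigr)\le0 .
\]
After this, one only needs that a non-negative, non-increasing function converges.
The simplification concerns the convergence half of the proof. The function $U$
and its dissipation inequality are those of \cite{PM08,De13,BD13}, and are
rederived below in one line. The cube is also borrowed. It is the device behind
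Tao's alternative to Barbalat's lemma \cite{Tao97}, and it occurs in
\cite[Lemma~6]{FW16}. In both places its derivative is integrated against an $L^2$
bound. Here it is added to the storage instead, so that the $L^2$ bound is never
needed. Pairing a Lyapunov function with an auxiliary function is an idea that
goes back to Matrosov, see \cite{TLPP03}.

Section~\ref{sec.problem} describes the network. The theorem is stated and proved
in Section~\ref{sec.main}, where we also treat non-differentiable outputs and
finite escape times. Section~\ref{sec.flow} applies the argument to the
linear-quadratic distribution problem of \cite{BD13}.

\medskip\noindent\textbf{Preliminaries:}
We write $\|\cdot\|$ for the Euclidean norm, $\1$ for the all-ones vector, and
$\mathcal R(A)$ and $A^\dagger$ for the range and the pseudo-inverse of a matrix
$A$. The network is a connected graph with $n$ nodes, $m$ edges and incidence
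matrix $B\in\R^{n\times m}$, and $D=B\otimes I_p$. A symbol without its node or
edge index denotes the stacked vector or map.

\section{Problem formulation and regulator equations}\label{sec.problem}

Node $i$ and edge $k$ carry the systems
\[
\begin{aligned}
\dot x_i&=f_i(x_i,u_i,w_i), & y_i&=h_i(x_i,w_i), & i&=1,\dots,n,\\
\dot\eta_k&=\phi_k(\eta_k,v_k), & \lambda_k&=\psi_k(\eta_k)+\nu_k, & k&=1,\dots,m,
\end{aligned}
\]
with finite-dimensional states and with inputs and outputs in $\R^p$. The
disturbance obeys $\dot w=s(w)$ and starts in a compact, forward invariant set
$\mathcal W$. The interconnection is
\[
z=D^Ty,\qquad u=D\lambda,\qquad v=\nu=-z,
\]
so the closed loop reads
\begin{equation}\label{eq.loop}
\dot w=s(w),\qquad
\dot x=f\bigl(x,D(\psi(\eta)-z),w\bigr),\qquad
\dot\eta=\phi(\eta,-z),\qquad z=D^Th(x,w).
\end{equation}
The maps $s,f,\phi,\psi$ are continuous. As in the proof in \cite{BD13}, $h$ is
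continuously differentiable; Section~\ref{sec.cont} shows that continuity is
enough. The goal is that the solutions of \eqref{eq.loop} be bounded and that
$z(t)\to0$.

The first hypothesis combines the regulator equations with the internal model
property.

\begin{assumption}\label{a.reg}
For each solution $w$ of $\dot w=s(w)$ in $\mathcal W$ there are bounded functions
$x^w,\eta^w$ on $[0,\infty)$ such that, with $u^w=D\psi(\eta^w)$ and
$y^w=h(x^w,w)$,
\[
\dot x^w=f(x^w,u^w,w),\qquad \dot\eta^w=\phi(\eta^w,0),\qquad D^Ty^w=0 .
\]
\end{assumption}

This is the bounded steady state used in \cite{BD13}. There all edges share one
internal model, and $\eta_k^w=\tau(w)$ for a map $\tau$ that sends disturbances to
trajectories of that model. We do not need this particular form.

\section{Output agreement under time-varying disturbances}\label{sec.main}

We take the notion of regularity from \cite{PM08}, as restated in \cite{BD15}.

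\begin{definition}
A $C^1$ function $V(t,a,a')\ge0$ is \emph{regular} if $V(t_j,a_j,a_j')\to\infty$
whenever $\|a_j\|\to\infty$, the sequence $a_j'$ is bounded, and $t_j\to\infty$.
It is \emph{uniformly regular} if this holds for arbitrary times $t_j\ge0$.
\end{definition}

The two notions coincide when $V$ does not depend on $t$. The second hypothesis is
incremental passivity of the nodes and of the controllers.

\begin{assumption}\label{a.pass}
There are regular functions $V_i(t,x_i,x_i')$ and $W_k(\eta_k,\eta_k')$ such that
\begin{align}
\dot V_i&\le(y_i-y_i')^T(u_i-u_i'),\label{eq.V}\\
\dot W_k&\le\bigl(\psi_k(\eta_k)-\psi_k(\eta_k')\bigr)^T(v_k-v_k').\label{eq.W}
\end{align}
The derivatives are taken along any two trajectories of node $i$ with the same
disturbance $w_i$, and along any two trajectories of controller $k$, respectively.
\end{assumption}

\begin{theorem}[{\cite[Theorem~1]{BD13}}]\label{th.main}
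Let Assumptions \ref{a.reg} and \ref{a.pass} hold. Then every solution of
\eqref{eq.loop} on $[0,\infty)$ with $w(0)\in\mathcal W$ is bounded and satisfies
\[
\lim_{t\to\infty}z(t)=\lim_{t\to\infty}(B\otimes I_p)^Ty(t)=0 .
\]
If the $V_i$ are uniformly regular, in particular if they do not depend on $t$,
then every maximal solution with $w(0)\in\mathcal W$ is defined on $[0,\infty)$.
\end{theorem}

\begin{proof}
Take a maximal solution on $[0,T)$, where either $T=\infty$ or the $V_i$ are
uniformly regular. Put
\[
U(t)=\sum_iV_i(t,x_i,x_i^w)+\sum_kW_k(\eta_k,\eta_k^w),
\qquad e=\psi(\eta)-\psi(\eta^w).
\]
Since $u-u^w=D(e-z)$ and $D^T(y-y^w)=z$, the sum of \eqref{eq.V} and \eqref{eq.W}
is
\begin{equation}\label{eq.first}
\dot U\le z^T(e-z)-e^Tz=-\|z\|^2 .
\end{equation}
So no summand of $U$ exceeds $U(0)$. By regularity, no $x_i$ or $\eta_k$ can then
tend to infinity along a sequence $t_j\to T$. Hence the solution is bounded, and
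$T=\infty$.

By the chain rule and \eqref{eq.loop}, $\dot z$ is a continuous function of the
bounded state $(w,x,\eta)$, so $\|\dot z\|\le L$ for some $L>0$. Therefore
\begin{equation}\label{eq.second}
\frac{d}{dt}\bigl(3LU+\|z\|^3\bigr)\le-3L\|z\|^2+3\|z\|\,z^T\dot z\le0 .
\end{equation}
Both $U$ and $3LU+\|z\|^3$ are non-negative and non-increasing, so both converge.
Hence $\|z\|$ converges. Its limit is zero, since otherwise \eqref{eq.first} would
make $U$ negative.
\end{proof}

The proof is complete. The next two subsections only examine its hypotheses.

\subsection{Outputs that are merely continuous}\label{sec.cont}

Theorem~\ref{th.main} remains true if $h$ is only continuous. The first paragraph
of the proof is unchanged, and in the second a bump function takes the place of
the cube.

Write \eqref{eq.loop} as $\dot\xi=F(\xi)$, $z=Z(\xi)$, with $F$ and $Z$
continuous. Suppose $Z(\xi_0)\ne0$. Choose a closed ball $K$ with centre $\xi_0$
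and radius $r>0$ on which $Z\neq0$, and consider the $C^1$ function
\[
\chi(\xi)=\bigl(\max\{0,\,r^2-\|\xi-\xi_0\|^2\}\bigr)^2 .
\]
Its gradient vanishes outside the compact set $K$, so
$\nabla\chi^TF\le C\|Z\|^2$ everywhere for some $C>0$. Thus $CU+\chi(\xi(t))$ is
non-negative and non-increasing, and $\chi(\xi(t))$ converges. A positive limit
would eventually confine $\xi(t)$ to $K$, where $\dot U\le-\min_K\|Z\|^2<0$,
contradicting $U\ge0$. The limit is therefore zero, and $\xi_0$ is not a limit
point of the solution. So $Z$ vanishes at every limit point of the bounded
solution, which gives $z(t)\to0$.

\subsection{Finite escape times}

In \cite{BD13}, existence for all times is inferred from regularity. This is
correct if ``regular'' is read as ``uniformly regular'', and
Theorem~\ref{th.main} then gives the statement of \cite{BD13} for all solutions.
If growth is required only along $t_j\to\infty$, the inference fails, as the
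following example shows. This is why Theorem~\ref{th.main} states the two
conclusions separately.

\begin{example}
Take two undisturbed nodes with state $(a,b,c)\in\R^3$ and dynamics
\[
\dot a=-a,\qquad \dot b=1+(a^2-1)e^{b},\qquad \dot c=u,\qquad y=c .
\]
Join them by the controller $\dot\eta=v$, $\psi(\eta)=\eta$, with
$W=\frac12(\eta-\eta')^2$. The origin is a steady state, so
Assumption~\ref{a.reg} holds. The map $g(a,b)=(a,\,1+a^2-e^{-b})$ is a
homeomorphism of $\R^2$ onto an open set, and $\dot g=-g$ along solutions. Hence
\[
V=e^{2t}\|g(a,b)-g(a',b')\|^2+\tfrac12(c-c')^2
\]
satisfies \eqref{eq.V} with equality. It is also regular. Indeed, suppose that $V$
stays bounded along a sequence on which $t_j\to\infty$ and $(a_j',b_j',c_j')$
converges. Then $c_j$ is bounded and $g(a_j,b_j)-g(a_j',b_j')\to0$, so $(a_j,b_j)$
converges. Thus Assumption~\ref{a.pass} holds. However, the solution with
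$(a,b)(0)=(3,0)$ satisfies $e^{-b}=1+9e^{-2t}-9e^{-t}$. The right-hand side is
negative at $t=\ln2$, so $b$ escapes to infinity before that time.
\end{example}

\section{Time-varying optimal distribution}\label{sec.flow}

The second theorem of \cite{BD13} concerns the inventory system
\[
\dot x=B\lambda+Pw,\qquad \dot w=Sw,\qquad z=B^Tx,
\]
where $S+S^T=0$ and the supply is balanced, that is, $\1^TPw(t)=0$ for all $t$.
Let $Q$ be diagonal and positive definite, and let $\lambda^w(t)$ minimize
$\frac12\lambda^TQ\lambda$ subject to $B\lambda+Pw(t)=0$. Put $L_Q=BQ^{-1}B^T$ and
$H=-L_Q^\dagger P$. Let $\bar H$ be the block diagonal matrix whose blocks are the
rows of $H$, and set $\bar S=I_n\otimes S$ and $M=Q^{-1}B^T\bar H$.

\begin{theorem}[{\cite[Theorem~2]{BD13}}]
In this setting, with the controller $\dot\eta=\bar S\eta-M^Tz$,
$\lambda=M\eta-z$, every solution is bounded, $z(t)\to0$, and
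$\lambda(t)-\lambda^w(t)\to0$.
\end{theorem}

\begin{proof}
The flow $M(\1\otimes w)=Q^{-1}B^THw$ is feasible, because
$Pw\in\1^\perp=\mathcal R(L_Q)$. The gradient of the cost at this flow lies in
$\mathcal R(B^T)$, so the flow equals $\lambda^w$. With
$\tilde\eta=\eta-\1\otimes w$, the closed loop becomes the autonomous linear system
\[
\dot x=B(M\tilde\eta-z),\qquad \dot{\tilde\eta}=\bar S\tilde\eta-M^Tz,\qquad z=B^Tx .
\]
Here $U=\frac12(\|x\|^2+\|\tilde\eta\|^2)$ satisfies $\dot U=-\|z\|^2$. So all
solutions of this system are bounded, and \eqref{eq.second} gives $z\to0$ as
before. Since $\|w\|$ is constant, $\eta$ is bounded too.

The derivative of a solution is again a solution, so also $\dot z\to0$. Hence
$B^TBM\tilde\eta=\dot z+B^TBz\to0$. The matrix $B^TB$ is injective on
$\mathcal R(Q^{-1}B^T)\supseteq\mathcal R(M)$: if $e=Q^{-1}B^T\zeta$ and
$B^TBe=0$, then $Be=0$ and $e^TQe=\zeta^TBe=0$. Therefore $M\tilde\eta\to0$, and
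$\lambda-\lambda^w=M\tilde\eta-z\to0$.
\end{proof}

\section{Conclusions}

The output agreement theorem of B\"urger and De~Persis rests on two differential
inequalities, \eqref{eq.first} and \eqref{eq.second}. The first bounds the state.
The second forces the disagreement to have a limit, and the first shows that this
limit is zero. Passivity is used only to compare a solution with the steady state,
so the proof also applies when \eqref{eq.V} and \eqref{eq.W} are known only for
such pairs, as in the treatment of constant disturbances in \cite{BD13}.

\end{document}
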